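\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf A short stability proof for constructive barrier feedback\\ in leader-follower formation control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main theorem of Tang, Cunha, Hamel and Silvestre on constructive barrier feedback. The theorem concerns a chain of double integrators that tracks a formation with constant edge lengths, each follower knowing the input of its predecessor. For safe initial states and bounded reference signals, neighbors never collide, the inputs are bounded, and the formation tends to the desired motion or to one of finitely many unstable set points. Besides the usual energy estimate, the proof needs two computations. One differentiation bounds the divergent flow explicitly, and one integration over a unit time interval identifies the limits. We also correct the velocity entry of the undesired set points. It is given as zero in the original statement, and an example shows that this can fail when the formation rotates.
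\end{abstract}

\section{INTRODUCTION}

Robots that move in formation must keep a safe distance from each other during transients. Navigation functions \cite{KR} and optimization under barrier constraints \cite{WAE} are two established tools for collision avoidance. Tang, Cunha, Hamel and Silvestre \cite{TCHS} proposed another one. They add to a nominal tracking law a damping term proportional to the \textit{divergent flow} $\dot d/d$, where $d$ is the clearance between two neighbors. Their main result \cite[Theorem 1]{TCHS} establishes safety and describes all limits of the closed loop. The difficulty is that $d$ may tend to zero, so that a solution approaches the set where the feedback is undefined.

The proof in \cite{TCHS} rests on a scalar lemma. That lemma excludes collisions by contradiction and characterizes the case $d\to0$. In that case it uses the time scale $\int dt/d$ to find the limits of $\dot d$, $\dot d/d$ and $\ddot d$. Convergence is then studied separately for $\inf d>0$ and for $d\to0$, with a radial and tangential decomposition and three applications of Barbalat's lemma, one of them in a perturbed form. The same scalar lemma is used for vehicle platoons in \cite{CTJM}, and the navigation result of \cite{STBH} follows the same two-case analysis. Singular damping is also studied in \cite{ST}. There the nominal field points away from nearby obstacles and the clearance stays away from zero, so the present difficulty does not arise.

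This paper replaces that analysis by two observations.
\begin{enumerate}
\item The weighted flow $(\dot d/d)\exp(-\dot d/k_o)$, with $k_o$ the barrier gain, decreases in modulus whenever it is large. This bounds the divergent flow whatever $d$ does, and safety follows from the bound.
\item Integrating the equation of motion over $[t,t+1]$ turns the divergent flow into $\ln\big(d(t+1)/d(t)\big)$. The resulting identity locates the interior and boundary limit points together.
\end{enumerate}
No change of time scale is needed, no limit of $\dot d/d$ or $\ddot d$ is computed, and Barbalat's lemma is used once. Nor do we need to know in advance that either $\inf d>0$ or $d\to0$.

The decoupling of the edges, the energy function, and the idea of deducing instability from nearby states of lower energy are taken from \cite{TCHS}. The weighted flow is built from the quantity $\dot d+k_o\ln d$, which appears in \cite{TCHS} and is the first integral of the classical car-following law of \cite{GHP}. Passing to the limit on time windows of fixed length is a standard device for dissipative systems; see, e.g., \cite{HJ}. No result of \cite{TCHS} is assumed.

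Section II fixes the notation. Section III states the controller and the results. Section IV gives the example behind the correction mentioned in the abstract, and Section V concludes. The proofs are in the Appendix.

\section{Preliminaries}

The Euclidean norm is denoted by $\|\cdot\|$. Set points may depend on time, and a signal converges to a set point if their difference tends to zero. A set point is \textit{unstable} if, for some $\varepsilon>0$, there are solutions that start arbitrarily close to it and reach a distance $\varepsilon$ from it. This definition also makes sense on the boundary of the state space.

We use the basic theory of differential equations and two elementary facts about functions on $[0,\infty)$.
\begin{itemize}
\item An integrable function with bounded derivative tends to zero (Barbalat's lemma, \cite[Lemma 8.2]{Khalil}).
\item A bounded continuous curve in $\mathbb R^3$ with finitely many limit points as $t\to\infty$ converges. Indeed, it eventually stays in a union of small disjoint balls around these points, and it cannot jump between them.
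\end{itemize}

\begin{assumption}\label{ass:graph}
The $n\ge2$ agents form a fixed directed chain. Agent $1$ is the leader, and the only neighbor of agent $i\ge2$ is agent $i-1$.
\end{assumption}

\section{Collision avoidance and formation tracking under barrier feedback}

We recall the setting of \cite{TCHS}. The agents move in $\mathbb R^3$ according to
\begin{equation}\label{eq:agents}
\dot p_i=v_i,\qquad \dot v_i=u_i.
\end{equation}
Fix a safety distance $r>0$ and put, for $i\ge2$,
\begin{gather*}
e_i=p_i-p_{i-1},\qquad g_i=e_i/\|e_i\|,\\
d_i=\|e_i\|-r,\qquad \phi_i=\dot d_i/d_i.
\end{gather*}
The barrier feedback is $-k_og_i\phi_i$ with $k_o>0$, and it is defined for $d_i>0$. The following estimate controls its singularity.

\begin{lem}\label{lem:flow}
Let $0<T\le\infty$, let $d:[0,T)\to(0,\infty)$ be of class $C^2$, and put $\phi=\dot d/d$. Suppose that, for constants $A$ and $M$,
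\begin{equation}\label{eq:scalar}
\ddot d=-k_o\phi-\alpha(t),\qquad |\alpha|\le A,\qquad |\dot d|\le M.
\end{equation}
Set $C=\max\{|\phi(0)|,\,A(k_o+M)/k_o^2\}$ and $\Phi=C\exp(2M/k_o)$. Then, on $[0,T)$,
\[
|\phi(t)|\le\Phi,\qquad d(t)\ge d(0)\exp(-\Phi t).
\]
\end{lem}

See Appendix \ref{app:flow} for the proof. The reference motion is subject to two assumptions.

\begin{assumption}\label{ass:ref}
The desired edges are $e_i^*:=p_i^*-p_{i-1}^*=c_ig_i^*$, with constants $c_i>r$ and unit vectors $g_i^*$ satisfying $\dot g_i^*=\Omega_i^*g_i^*$. The matrices $\Omega_i^*(t)$ are smooth and skew-symmetric, and $\Omega_i^*$ and $\dot\Omega_i^*$ are bounded.
\end{assumption}

\begin{assumption}\label{ass:leader}
The leader follows its smooth reference exactly, $p_1=p_1^*$, and $u_1=\ddot p_1^*$ is bounded.
\end{assumption}

The bounds on $u_1$ and $\dot\Omega_i^*$ are implicit in \cite{TCHS}, since both signals enter the inputs as feedforward terms. We use them only to bound the inputs.

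\subsection{Control law and stability of one edge}

With the errors $\tilde e_i=e_i-e_i^*$ and $\tilde\nu_i=\dot e_i-\Omega_i^*e_i$, the controller of \cite{TCHS} is
\begin{equation}\label{eq:control}
\begin{aligned}
u_i={}&u_{i-1}+\big(\dot\Omega_i^*+(\Omega_i^*)^2\big)e_i\\
&-k_ph_{p_i}\tilde e_i-k_vh_{v_i}\tilde\nu_i-k_og_i\phi_i,
\end{aligned}
\end{equation}
where $k_p,k_v>0$. Here $h_{p_i}=h_{p_i}(\|\tilde e_i\|^2)$, as in the Lyapunov function of \cite{TCHS}, and $h_{v_i}=h_{v_i}(\tilde e_i,\tilde\nu_i)$.

\begin{assumption}\label{ass:gains}
The functions $h_{p_i}$ and $h_{v_i}$ are positive and locally Lipschitz, and $\int_0^\infty h_{p_i}(s)\,ds=\infty$.
\end{assumption}

This covers the smooth gains with positive lower and upper bounds required in \cite{TCHS}. It also covers the choice $h(s)=\eta/\sqrt{1+s}$ suggested there, which has no positive lower bound.

Substituting \eqref{eq:control} into \eqref{eq:agents} gives
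\begin{equation}\label{eq:edge}
\left\{
\begin{aligned}
\dot{\tilde e}_i&=\Omega_i^*\tilde e_i+\tilde\nu_i,\\
\dot{\tilde\nu}_i&=-\Omega_i^*\tilde\nu_i-k_ph_{p_i}\tilde e_i-k_vh_{v_i}\tilde\nu_i-k_og_i\phi_i.
\end{aligned}
\right.
\end{equation}
These $n-1$ systems are independent, so it suffices to study one of them.

\begin{lem}\label{lem:edge}
Under Assumptions \ref{ass:ref} and \ref{ass:gains}, system \eqref{eq:edge} on the domain $d_i>0$ has the following properties:
\begin{enumerate}
\item every solution exists and satisfies $d_i(t)>0$ for all $t\ge0$, and $\tilde e_i$, $\tilde\nu_i$ and $\phi_i$ are bounded;
\item every solution converges to $(0,0)$ or to $(-(r+c_i)g_i^*,0)$;
\item the first point is asymptotically stable. The second lies in the closure of the basin of attraction of the first, and is therefore unstable.
\end{enumerate}
\end{lem}

See Appendix \ref{app:edge} for the proof.

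\subsection{Stability of the formation}

Let $\tilde p_i=p_i-p_i^*$ and $\tilde v_i=v_i-\dot p_i^*$. For a given $i\ge2$, let $m\in\{1,\ldots,2^{i-1}\}$ enumerate the choices of $\mathring c_j\in\{c_j,-r\}$ for $2\le j\le i$, where $m=1$ means that $\mathring c_j=c_j$ for all $j$. Each choice defines a motion of agents $2,\ldots,i$:
\[
\bar p_l^m=p_1^*+\sum_{j=2}^l\mathring c_jg_j^*,\qquad 2\le l\le i.
\]
In particular, $\bar p_l^1=p_l^*$. Stability of the $m$-th set point refers to the joint state of these agents.

\begin{thm}\label{thm:main}
Apply the controller \eqref{eq:control} to system \eqref{eq:agents} under Assumptions \ref{ass:graph}--\ref{ass:gains}. For every initial state with $d_j(0)>0$ for all $j\ge2$, the solution exists for all $t\ge0$, and for each $i\ge2$:
\begin{enumerate}
\item $d_i(t)>0$ for all $t\ge0$, and $\phi_i$ and $u_i$ are bounded on $[0,\infty)$;
\item $(\tilde e_i,\tilde\nu_i)$ converges to $(0,0)$, which is asymptotically stable, or to $(-(r+c_i)g_i^*,0)$, which is unstable;
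\item $(\tilde p_i,\tilde v_i)$ converges to one of the $2^{i-1}$ set points
\begin{equation}\label{eq:setpoints}
\big(\bar p_i^m-p_i^*,\ \dot{\bar p}_i^m-\dot p_i^*\big).
\end{equation}
The set point with $m=1$ is $(0,0)$ and is asymptotically stable. All those with $m\ge2$ are unstable.
\end{enumerate}
\end{thm}

See Appendix \ref{app:main} for the proof. These are the conclusions of \cite[Theorem 1]{TCHS}, except that the second entry of \eqref{eq:setpoints} is written there as $0$. That entry equals
\[
-\sum_{j\le i:\ \mathring c_j=-r}(r+c_j)\,\dot g_j^*.
\]
It vanishes for $m=1$, and for all $m$ if the desired formation only translates. Whenever it tends to zero, Theorem \ref{thm:main} gives the original statement literally. In general, the zero in \cite{TCHS} must be read as the velocity relative to $\bar p_i^m$, as the next section shows.

\section{A rotating example}

This example is not needed for the proof of Theorem \ref{thm:main}. It shows that $\tilde v_i$ need not tend to zero, by means of the familiar topological obstruction to global convergence around an obstacle (cf.\ \cite{KR}).

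Take $n=2$ and $g_2^*(0)=(1,0,0)^\top$. Let $\Omega_2^*$ generate the rotation about the vertical axis at a constant rate $\omega\neq0$, and let $h_{v_2}$ depend only on $\|\tilde\nu_2\|$. Horizontal initial data then give horizontal solutions. Consider the circle of initial states
\[
e_2(0)=c_2(\cos\theta,\sin\theta,0)^\top,\qquad \tilde\nu_2(0)=0.
\]
Suppose that all these solutions converge to $(0,0)$. Their energies \eqref{eq:energy} are continuous in $\theta$ and decrease to zero, hence do so uniformly by Dini's theorem. For large $t$, the planar loop $\theta\mapsto e_2(t)$ therefore lies in the disc $\|e_2-e_2^*(t)\|<c_2$ and does not wind around the origin. This is impossible, because the loop winds once at $t=0$ and never meets the origin.

By Lemma \ref{lem:edge}, one of these solutions converges to $(-(r+c_2)g_2^*,0)$. Since $\tilde v_2=\tilde\nu_2+\Omega_2^*\tilde e_2$, it satisfies $\|\tilde v_2\|\to(r+c_2)|\omega|\neq0$.

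\section{Conclusion}

For a leader-follower chain under the controller \eqref{eq:control}, safety and convergence follow from the energy estimate, a bound on the weighted divergent flow, and one integration of the equation of motion. The argument also gives an explicit exponential lower bound on the clearance between neighbors. As in \cite{TCHS}, nothing is asserted about collisions between agents that are not neighbors. The variant in which $u_{i-1}$ is replaced by its desired value is a separate result \cite[Proposition 1]{TCHS} and is not treated here.

\appendix

\subsection{Proof of Lemma \ref{lem:flow}}\label{app:flow}

\begin{proof}
Put $w=\exp(-\dot d/k_o)$ and $\psi=w\phi$. We have $\dot\phi=\ddot d/d-\phi^2$ and, by \eqref{eq:scalar}, $\dot w=w(\phi+\alpha/k_o)$. The terms in $\phi^2$ cancel in $\dot\psi$, leaving
\[
\dot\psi=-\frac wd\Big[k_o\phi+\alpha\Big(1-\frac{\dot d}{k_o}\Big)\Big].
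\]
Both $w$ and $1/w$ are at most $W:=\exp(M/k_o)$. Whenever $|\psi|>CW$, we have $|\phi|>C$, so the bracket has the sign of $\phi$ and $\psi\dot\psi<0$. Since $|\psi(0)|\le CW$, it follows that $|\psi|\le CW$ on $[0,T)$. Hence $|\phi|\le CW^2=\Phi$. Integrating $\frac{d}{dt}\ln d=\phi\ge-\Phi$ gives the bound on $d$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:edge}}\label{app:edge}

\begin{proof}
We drop the index $i$ and use the frame in which the desired edge is at rest. Let $R(t)$ be the rotation defined by $\dot R=\Omega^*R$ and $R(0)=I$, and put $y=R^\top e$. Then $y^*:=R^\top e^*$ is constant, $\|y^*\|=c$, and
\[
\tilde e=R(y-y^*),\qquad \tilde\nu=R\dot y,\qquad d=\|y\|-r.
\]
This change of variables preserves distances. The two points in the statement become $(y^*,0)$ and $(y^\dagger,0)$, where $y^\dagger=-(r/c)y^*$. System \eqref{eq:edge} becomes
\begin{equation}\label{eq:y}
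\ddot y=a(y)(y^*-y)-(bI+S)\dot y-k_o\phi\,\frac{y}{\|y\|},
\end{equation}
where $a(y)=k_ph_p(\|y-y^*\|^2)>0$, $b=k_vh_v>0$, and $S=2R^\top\Omega^*R$ is bounded and skew-symmetric.

\textit{Proof of item 1):} Let $[0,T)$ be the maximal interval of existence in the domain $\|y\|>r$. Since $\dot d=y^\top\dot y/\|y\|$, the energy
\begin{equation}\label{eq:energy}
\mathcal L(y,\dot y)=\frac{k_p}2\int_0^{\|y-y^*\|^2}h_p(s)\,ds+\frac12\|\dot y\|^2
\end{equation}
satisfies
\begin{equation}\label{eq:dissipation}
\dot{\mathcal L}=-b\|\dot y\|^2-k_o\dot d^{\,2}/d\le0.
\end{equation}
By Assumption \ref{ass:gains}, $y$, $\dot y$ and $\dot d$ are therefore bounded on $[0,T)$, and $b$ stays between two positive constants. By \eqref{eq:y} and $\|y\|>r$, the function
\[
\ddot d+k_o\phi=\frac{y^\top\big[a(y)(y^*-y)-(bI+S)\dot y\big]+\|\dot y\|^2-\dot d^{\,2}}{\|y\|}
\]
is bounded too. Lemma \ref{lem:flow} gives $|\phi|\le\Phi$ and $d(t)\ge d(0)\exp(-\Phi t)$. If $T$ were finite, the solution would stay in a compact subset of the domain and could be continued. Hence $T=\infty$.

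\textit{Proof of item 2):} By \eqref{eq:dissipation}, $\|\dot y\|^2$ is integrable. By \eqref{eq:y} and item 1), $\ddot y$ is bounded. Barbalat's lemma gives $\dot y\to0$.

Let $y(t_j)\to q$ for some $t_j\to\infty$, so that $\|q\|\ge r$. As $\dot y\to0$, we have $y\to q$ uniformly on $[t_j,t_j+1]$. Integrate \eqref{eq:y} over this interval. The integrals of $\ddot y$ and $(bI+S)\dot y$ tend to zero. Since $\phi$ is bounded, replacing $y/\|y\|$ by $q/\|q\|$ causes an error that also tends to zero. Therefore
\begin{equation}\label{eq:balance}
k_o\ln\!\Big(\frac{d(t_j+1)}{d(t_j)}\Big)\,\frac q{\|q\|}\ \longrightarrow\ a(q)(y^*-q).
\end{equation}
If $\|q\|>r$, the logarithm tends to zero, so $q=y^*$. If $\|q\|=r$, then \eqref{eq:balance} shows that $y^*$ is a multiple of $q$, so $q=\pm y^\dagger$. Thus $y$ has at most three limit points, and it converges to one of them.

If the limit were $q=-y^\dagger=(r/c)y^*$, then \eqref{eq:balance} with $t_j=j$ would give $k_o\ln\big(d(j+1)/d(j)\big)\to a(q)(c-r)>0$. The positive sequence $d(j)$ would eventually increase, although it tends to zero. The limit is therefore $y^*$ or $y^\dagger$.

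\textit{Proof of item 3):} The function $\mathcal L$ is positive definite about $(y^*,0)$ and nonincreasing along solutions, so this point is stable. A solution that starts in its open neighborhood
\[
\mathcal B=\{(y,\dot y):\ \|y\|>r,\ \mathcal L(y,\dot y)<\mathcal L(y^\dagger,0)\}
\]
cannot tend to $(y^\dagger,0)$. By item 2), it tends to $(y^*,0)$.

Finally, every $z\neq y^\dagger$ with $\|z\|=r$ satisfies $\|z-y^*\|<r+c=\|y^\dagger-y^*\|$. Hence $(\lambda z,0)\in\mathcal B$ for all $\lambda>1$ close enough to $1$. These states accumulate at $(y^\dagger,0)$, and their solutions converge to a point at distance $r+c$ from it.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
\textit{Proof of items 1) and 2):} Apply Lemma \ref{lem:edge} to each edge. Only the bound on $u_i$ remains. By \eqref{eq:control}, every difference $u_j-u_{j-1}$ is bounded, and $u_1$ is bounded by assumption.

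\textit{Proof of item 3):} For a given $m$, put $\delta_j=e_j-\mathring c_jg_j^*$. Then, for $2\le l\le i$,
\[
p_l-\bar p_l^m=\sum_{j=2}^l\delta_j,\qquad
v_l-\dot{\bar p}_l^m=\sum_{j=2}^l(\tilde\nu_j+\Omega_j^*\delta_j).
\]
This linear change of variables is bounded uniformly in time, and so is its inverse, which is obtained by taking differences. Convergence and stability can thus be checked on the independent pairs $(\delta_j,\tilde\nu_j)$.

By item 2), each pair tends to zero for exactly one value of $\mathring c_j\in\{c_j,-r\}$. These values determine $m$ and give convergence to \eqref{eq:setpoints}. For $m=1$, every edge is asymptotically stable, and hence so is their product. For $m\ge2$, at least one edge is unstable, and hence so is the product.
\end{proof}

\begin{thebibliography}{9}

\bibitem{KR}
D.~E. Koditschek and E.~Rimon, ``Robot navigation functions on manifolds with boundary,'' \emph{Advances in Applied Mathematics}, vol.~11, no.~4, pp.~412--442, 1990.

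\bibitem{WAE}
L.~Wang, A.~D. Ames, and M.~Egerstedt, ``Safety barrier certificates for collisions-free multirobot systems,'' \emph{IEEE Transactions on Robotics}, vol.~33, no.~3, pp.~661--674, 2017.

\bibitem{TCHS}
Z.~Tang, R.~Cunha, T.~Hamel, and C.~Silvestre, ``Constructive barrier feedback for collision avoidance in leader-follower formation control,'' arXiv:2310.14258, 2023.

\bibitem{CTJM}
X.~Chen, Z.~Tang, K.~H. Johansson, and J.~M{\aa}rtensson, ``Safe platooning control of connected and autonomous vehicles on curved multi-lane roads,'' arXiv:2502.10180, 2025.

\bibitem{STBH}
L.~Smaili, Z.~Tang, S.~Berkane, and T.~Hamel, ``Dissipative avoidance feedback for reactive navigation under second-order dynamics,'' arXiv:2410.02903, 2024.

\bibitem{ST}
M.~Sawant and A.~Tayebi, ``From kinematic motion planners to dynamic autonomous navigation with obstacle avoidance (extended version),'' arXiv:2503.17589, 2025.

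\bibitem{GHP}
D.~C. Gazis, R.~Herman, and R.~B. Potts, ``Car-following theory of steady-state traffic flow,'' \emph{Operations Research}, vol.~7, no.~4, pp.~499--505, 1959.

\bibitem{HJ}
A.~Haraux and M.~A. Jendoubi, \emph{The Convergence Problem for Dissipative Autonomous Systems}. Springer, 2015.

\bibitem{Khalil}
H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice Hall, 2002.

\end{thebibliography}

\end{document}
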